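# A Short Proof that the Performance Test Keeps the Regret of Exploration Bounded

Claude

*Autonomous unpublished manuscript*

## Abstract

Boone & Gaujal (2023) proved that the lazy version of their algorithm UCRL2-PT has an $O(\log T)$ regret of exploration on non-degenerate deterministic MDPs with Bernoulli rewards. Our first contribution is a short, self-contained proof of this theorem. It uses a pigeonhole argument, a one-step expansion of the optimistic rewards, and the inequalities of Hoeffding and Ville. Our second contribution comes from the same argument: the regret of exploration is bounded independently of $T$, on every communicating deterministic MDP with rewards in $[0,1]$.

## 1. Introduction and Motivation

An optimistic learner such as UCRL2 (Auer et al., 2009) works in episodes. It selects the policy with the best plausible gain and keeps it until some visit count doubles. The total regret is small, but the episodes spent on suboptimal policies become longer and longer.

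Boone & Gaujal (2023), hereafter [BG], measure this defect by the *regret of exploration*: the expected regret over the $T$ steps that follow a late switch from an optimal policy to a suboptimal one. They also propose a remedy, the *performance test*, which ends an episode once the optimistic value of its policy falls behind. Their main result, [BG, Theorem 4], is that the regret of exploration then drops to $O(\log T)$ on non-degenerate deterministic MDPs.

A two-arm bandit suggests why. Suppose the bad arm has mean $r$, has been pulled $N$ times, and carries a bonus $\xi$. One more pull, with reward $R$, changes its index by about
$$\frac{R-r-\xi/2}{N}.$$
The index of the good arm hardly moves in the meantime. Exploration therefore lasts for one excursion of a random walk with negative drift. In an MDP, arms become overlapping cycles and moving between them has a cost. The proof in [BG] handles this with seven lemmas, among them two-sided estimates on visit counts and a seven-term expansion of optimistic gaps. Two questions arise:

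1. Can the one-step formula above carry the whole proof?
2. An excursion has finite expected length, so is the factor $\log T$ needed?

We show that the formula suffices and that the logarithm can be removed. Sections 2 and 3 fix the setting, Section 4 states the theorem, and Appendix A proves it in full. No result of [BG] is used.

## 2. Episodic Learning in Deterministic MDPs

### 2.1. Deterministic Markov Decision Processes

A deterministic MDP (DMDP) with $S$ states and $A$ actions is a directed multigraph whose *edges* are the $SA$ state-action pairs $z\in\mathcal Z$. As in [BG], the learner knows the graph, and the MDP is *communicating*, meaning that the graph is strongly connected.

Each edge $z$ has its own independent i.i.d. sequence of rewards in $[0,1]$ with unknown mean $r(z)$. Playing the edge reveals the next term. At time $t$, the learner is in state $X_t$, plays an edge $Z_t$ and receives $R_t$. The $\sigma$-field $\mathcal F_t$ contains everything observed or decided before $R_t$ is revealed, including $Z_t$.

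**Cycles and gain.** Cycles are always simple, so they have at most $S$ edges. By strong connectivity, every edge lies on a cycle. For $f:\mathcal Z\to\mathbb R$, we write $f(C)$ for the *average* of $f$ over the cycle $C$. The optimal gain is $g^*=\max_C r(C)$. A cycle is *good* if $r(C)=g^*$ and *bad* otherwise. Set
$$\Delta:=\min\{g^*-r(C): C\text{ bad}\}\in(0,1],$$
with $\Delta:=1$ if there is no bad cycle.

### 2.2. Optimistic Values

Let $N_t(z)$ be the number of plays of $z$ before time $t$, and let $\hat r_t(z)$ be their average reward (zero if there is none). Given parameters $\alpha,\delta>0$, the bonus, the optimistic reward and the test threshold of [BG] are
$$\xi_t(z):=\sqrt{\frac{\ell_t}{\max\{1,N_t(z)\}}},\qquad \tilde r_t:=\hat r_t+\xi_t,\qquad \varepsilon_t:=\sqrt{\frac{\alpha\log t}{t}},$$
where $\ell_t:=16S\log(SAt/\delta)$. The best optimistic gain is $\tilde g^*_t:=\max_C\tilde r_t(C)$.

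About $\ell_t$ we only use that, for large $t$,
$$4\log t\le \ell_t=O(\log t)\qquad\text{and}\qquad 0\le\ell_{t+1}-\ell_t=O(1/t).$$
The time-dependent choice $\delta=1/t$ is therefore covered as well.

## 3. Regret of Exploration

### 3.1. Definition

Episode $k$ occupies the times $[t_k,t_{k+1})$ and uses a fixed policy $\pi^k$. The regret on a window of length $T$ is
$$\mathrm{SReg}(t,t+T):=\sum_{u=t}^{t+T-1}\bigl(g^*-r(Z_u)\bigr).$$

**Definition 1** ([BG])**.** Let $\tau_n$ be the $n$-th time $t_k$ such that $\pi^{k-1}$ is optimal and $\pi^k$ is not. The *regret of exploration* is
$$\mathrm{RegExp}(T):=\limsup_{n\to\infty}\mathbb E\bigl[\mathrm{SReg}(\tau_n,\tau_n+T)\bigr].$$

If $\tau_n=\infty$, the regret of the window is counted as zero. We only use that $\tau_n\ge n$ is a stopping time and that the episode just before it runs on a good cycle.

### 3.2. Other Works on the Regret of Exploration

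Boone (2023) studies two-arm bandits and bounds the regret of exploration of UCB from *below* by the hitting time of a random walk with negative drift. The picture in our introduction comes from that paper and from the drift-versus-noise analysis of [BG].

Boone & Gaujal (2025) obtain logarithmic bounds for classes of MDPs with random transitions, through a general analysis of how confidence regions evolve. They use a different episode rule. Our theorem does not cover random transitions.

Treating the cycles of a DMDP as arms goes back to Ortner (2010). Charging a decision to one of its under-sampled components is standard in combinatorial semi-bandits; see Kveton et al. (2015).

## 4. Lazy UCRL2-PT

### 4.1. The Update Rule

From $X_{t_k}$, the policy $\pi^k$ follows a path and then repeats a cycle $C_k$. The policy is computed by Extended Value Iteration (EVI), so it is optimistically optimal from the current state:
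$$\tilde r_{t_k}(C_k)=\tilde g^*_{t_k}.$$
Its optimistic value at time $t$ is $\tilde r_t(C_k)$. An EVI policy can have several cycles only if their values tie exactly. In that case the value tested is that of the cycle being played, as in the proofs of [BG, Lemmas 10 and 11].

**Algorithm 1** (lazy UCRL2-PT; [BG, Algorithm 3])**.** In episode $k$, compute $\pi^k$ and play it until the first time $t>t_k$ at which its next edge $z=(X_t,\pi^k(X_t))$ satisfies the laziness condition
$$N_t(z)-N_{t_k}(z)>1 \tag{L}$$
and at least one of the performance test and the doubling trick fires:
$$\tilde r_t(C_k)+\varepsilon_t\le\tilde g^*_t, \tag{PT}$$
$$N_t(z)\ge\max\{1,2N_{t_k}(z)\}. \tag{DT}$$
Then set $t_{k+1}:=t$.

### 4.2. Regret of Exploration of Lazy UCRL2-PT

**Theorem 1.** *Let $\alpha,\delta>0$. On every communicating DMDP with rewards in $[0,1]$, lazy UCRL2-PT satisfies*
$$\mathrm{RegExp}(T)\le\frac{137\,S^3A^2}{\Delta^2}\qquad\text{for all }T\ge1 .$$

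Taking $C(M)$ to be the right-hand side gives $\mathrm{RegExp}(T)\le C(M)(1+\log T)$. For non-degenerate DMDPs with Bernoulli rewards, this is [BG, Theorem 4]. We have not optimized the constant.

**Main line of the proof.** We cut time into short *rounds*, each of which plays a whole cycle of nearly maximal optimistic value (Lemma 1). Counting rounds gives lower bounds on visit counts (Lemma 2), and these justify the one-step formula (Lemma 3). After an exploration time, a bad cycle can be played only if its optimistic value has essentially not decreased. The drift on its least-sampled edge must then have been offset by noise. A single random variable with bounded mean dominates this noise over the entire future, so there are few bad rounds.

**Comparison with the original proof.** Three ideas are kept from [BG]:

- Laziness forces full turns of a cycle (their Lemmas 9 and 10).
- No cycle is far ahead when exploration starts (their Lemma 6).
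- The shrinking bonus eventually beats the noise (their Lemma 7).

The rest is removed or shortened:

- We need no upper bound on visit counts and no global bound on suboptimal play. Both lower bounds follow from one inequality, (A.2).
- The seven-term expansion becomes the one-step formula (A.3), which is the same for all edges.
- There are no iterated-logarithm confidence sequences and no union bound over the window. Controlling such events at level $1/T$ is what produced the factor $\log T$.
- Bias vectors, Bellman gaps and non-degeneracy play no role.

## References

Auer, P., Jaksch, T., and Ortner, R. Near-optimal regret bounds for reinforcement learning. *Advances in Neural Information Processing Systems* 21, 2009.

Boone, V. The sliding regret in stochastic bandits: Discriminating index and randomized policies. arXiv:2311.18437, 2023.

[BG] Boone, V. and Gaujal, B. The regret of exploration and the control of bad episodes in reinforcement learning. *ICML*, PMLR 202:2824–2856, 2023.

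Boone, V. and Gaujal, B. Logarithmic regret of exploration in average reward Markov decision processes. *COLT*, 2025. arXiv:2502.06480.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Kveton, B., Wen, Z., Ashkan, A., and Szepesvári, C. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*, 2015. arXiv:1410.0949.

Ortner, R. Online regret bounds for Markov decision processes with deterministic transitions. *Theoretical Computer Science*, 411:2684–2695, 2010.

Ville, J. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

## A. The Regret of Exploration: Proof of Theorem 1

**Convention on asymptotics.** The symbols $O$, $\Omega$ and $o$ refer to a fixed trajectory in an event of probability one. Their implicit constants may depend on the trajectory and on all parameters, including $T$. None of them enters the final bound.

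### A.1. Rounds

**Lemma 1** (Rounds)**.** *Every episode can be cut into intervals, called rounds, with the following properties. Here $s$ denotes the starting time of a round and $C$ the cycle of its episode.*

1. *A round has at most $3S$ steps and plays every edge of $C$.*
2. $\tilde r_s(C)\ge\tilde g^*_s-\varepsilon_s$.
3. *For every time $u$ and every real $m\ge0$, at most $SA(m+1)$ rounds satisfy both $s\ge u$ and $\min_{z\in C}\bigl(N_s(z)-N_u(z)\bigr)\le m$.*

*Proof.* An episode follows a path of $p$ edges and then repeats $C$, where $p+|C|\le S$. Condition (L) first holds after $p+2|C|$ steps, and it holds from then on. Let these steps form the first round, and let each further full turn of $C$ be a new round. Attach an incomplete last turn to the preceding round. This gives (1).

The first round satisfies (2) by the choice of the policy. At the start of a later round, (L) holds and yet the episode continues. Hence (PT) does not fire, which gives (2).

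For (3), charge each such round to an edge $z$ attaining the minimum. The round plays $z$, so the rounds charged to $z$ have distinct integer values of $N_s(z)-N_u(z)$ in $[0,m]$. ∎

We call a round or an episode *good* or *bad* according to its cycle.

### A.2. Visit Counts and Variations of Optimistic Rewards

**Lemma 2** (Visit counts)**.** *Almost surely, every edge $z$ satisfies $N_t(z)=\Omega(\log t)$ and $\hat r_t(z)\to r(z)$, and every edge of a good cycle satisfies $N_t(z)=\Omega(t)$.*

*Proof.* By Hoeffding's inequality, the average of the first $j$ rewards of $z$ is within $\sqrt{\log(j)/j}$ of $r(z)$, except with probability at most $2/j^2$. By Borel–Cantelli, almost surely this holds for all $z$ and all $j$ beyond some $j_0$. Consequently, for all large $t$ and all $z$,
$$|\hat r_t(z)-r(z)|\le\tfrac12\xi_t(z). \tag{A.1}$$
Indeed, if $N_t(z)>j_0$, use $\log N_t(z)\le\ell_t/4$. Otherwise, $\xi_t(z)\ge2$ once $t$ is large.

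At least $t/(3S)$ rounds start by time $t$. Put $m:=t/(4S^2A)$, so that $SA(m+1)<t/(3S)$ for large $t$. By Lemma 1(3) with $u=1$, some round starts at a time $s\le t$ with $N_s>m$ on every edge of its cycle $C'$. In particular $s>m$, so both $\varepsilon_s$ and $\xi_s(C')$ are $O(\varepsilon_t)$. By (A.1) and Lemma 1(2), every cycle $C$ satisfies
$$r(C)+\tfrac12\xi_s(C)\le\tilde g^*_s\le\tilde r_s(C')+\varepsilon_s\le g^*+O(\varepsilon_t). \tag{A.2}$$

For $z\in C$ we have $\xi_s(z)\le S\,\xi_s(C)$. Thus $\xi_s(z)=O(1)$ on all edges, and $\xi_s(z)=O(\varepsilon_t)$ on the edges of good cycles. Both lower bounds now follow from
$$\max\{1,N_t(z)\}\ge\ell_s/\xi_s(z)^2\qquad\text{and}\qquad\ell_s=\Omega(\log t).$$
Finally, $N_t(z)\to\infty$ gives $\hat r_t(z)\to r(z)$. ∎

**Lemma 3** (One-step formula)**.** *Almost surely, the bonuses $\xi_t(z)$ are bounded, and every edge satisfies*
$$\tilde r_{t+1}(z)-\tilde r_t(z)=\frac{\mathbf 1\{Z_t=z\}}{N_t(z)}\Bigl(R_t-r(z)-\tfrac12\xi_t(z)+o(1)\Bigr)+O(1/t). \tag{A.3}$$
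*In particular, $\tilde r_{t+1}(C)-\tilde r_t(C)=O(1/t)$ for every good cycle $C$.*

*Proof.* By Lemma 2, the bonuses are bounded and $N:=N_t(z)\to\infty$. Replacing $\ell_t$ by $\ell_{t+1}$ changes a bonus by $O(1/t)$. Apart from this, $\tilde r_t(z)$ moves only when $z$ is played. The empirical mean and the bonus then change respectively by
$$\frac{R_t-\hat r_t(z)}{N+1}=\frac{R_t-r(z)+o(1)}{N}
\qquad\text{and}\qquad
\xi_t(z)\left(\sqrt{\frac N{N+1}}-1\right)=\frac{-\frac12\xi_t(z)+o(1)}{N}.$$
This proves (A.3). The last claim follows because $N=\Omega(t)$ on good cycles. ∎

### A.3. The Window After an Exploration Time

Fix $T\ge1$. Write $\tau:=\tau_n$ and $b(z):=\xi_\tau(z)$, and call $[\tau,\tau+T)$ the *window*.

▸ **STEP 1: The noise has bounded mean.** Define
$$Y_t(z):=\sum_{\tau\le u<t}\mathbf 1\{Z_u=z\}\,b(z)\Bigl(R_u-r(z)-\tfrac14b(z)\Bigr),
\qquad W:=\sum_{z\in\mathcal Z}\sup_{t\ge1}Y_t(z).$$
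Empty sums are zero, so each supremum is nonnegative.

The factor $\mathbf 1\{\tau\le u,\,Z_u=z\}\,b(z)$ is $\mathcal F_u$-measurable. Hoeffding's lemma with $\lambda=2b(z)$ therefore shows that $e^{2Y_t(z)}$ is a supermartingale started at $1$. Ville's inequality gives $\mathbb P(\sup_tY_t(z)>v)\le e^{-2v}$ for $v\ge0$. Integrating over $v$ and summing over $z$,
$$\mathbb E[W]\le SA/2. \tag{A.4}$$

▸ **STEP 2: Few bad rounds start in the window.** In this step and the next, fix a trajectory on which Lemmas 2 and 3 hold and all $\tau_n$ are finite, and let $n\to\infty$. All error terms are uniform over the times $u\in[\tau-3S,\tau+T]$.

Visit counts tend to infinity and change by at most $T+3S$ over these times. Since bonuses are bounded, every edge $y$ satisfies
$$\xi_u(y)=b(y)+o(1),\qquad \ell_\tau/N_u(y)=b(y)^2+o(1). \tag{A.5}$$

Let $\sigma\ge\tau-3S$ be the start of the last round before $\tau$. Its cycle $C^\circ$ is good, by the definition of $\tau$. Consider a bad round with cycle $C$ that starts at a time $s$ in the window. Apply Lemma 1(2) at $s$, then Lemma 3 to $C^\circ$, then Lemma 1(2) at $\sigma$:
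$$\tilde r_s(C)\;\ge\;\tilde r_s(C^\circ)-\varepsilon_s\;\ge\;\tilde r_\sigma(C^\circ)-O(\varepsilon_\tau)\;\ge\;\tilde r_\sigma(C)-O(\varepsilon_\tau). \tag{A.6}$$

Let $z$ be an edge of $C$ with the largest bonus at time $\tau$, and put $\beta:=b(z)$. By (A.5) and $\hat r_s\to r$, the first inequality in (A.6) gives $r(C)+\beta\ge g^*-o(1)$. Hence $\beta\ge\Delta/2$ for large $n$.

Now multiply the outer inequality in (A.6) by $|C|\ell_\tau$, and expand $\tilde r_s-\tilde r_\sigma$ using (A.3) and (A.5). There are at most $T+3S$ steps, and both $\ell_\tau\varepsilon_\tau$ and $\ell_\tau/\tau$ tend to zero. We obtain
$$
\begin{aligned}
-o(1)&\le\sum_{y\in C}\ \sum_{\sigma\le u<s}\mathbf 1\{Z_u=y\}\,b(y)^2\Bigl(R_u-r(y)-\tfrac12b(y)\Bigr)\\
&\le 3S\beta^2+\sum_{y\in C}\Bigl(b(y)Y_s(y)-\tfrac14b(y)^3\bigl(N_s(y)-N_\tau(y)\bigr)\Bigr)\\
&\le 3S\beta^2+\beta W-\tfrac14\beta^3\bigl(N_s(z)-N_\tau(z)\bigr).
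\end{aligned}
$$
In the second line, $3S\beta^2$ bounds the contribution of the steps before $\tau$. Since $\beta\ge\Delta/2$, it follows that for large $n$,
$$N_s(z)-N_\tau(z)\le\frac{24S}{\Delta}+\frac{16W}{\Delta^2}+1 .$$

Every bad round starting in the window has such an edge $z$ on its cycle. By Lemma 1(3) with $u=\tau$, the number $B$ of these rounds satisfies
$$B\le SA\Bigl(\frac{24S}{\Delta}+\frac{16W}{\Delta^2}+2\Bigr)\le\frac{SA\,(26S+16W)}{\Delta^2}. \tag{A.7}$$

▸ **STEP 3: Good episodes do not follow one another.** Suppose that episodes $k$ and $k+1$ are both good and both start in the window. For large $n$, all visit counts exceed $T$, so (DT) cannot end episode $k$. It therefore ends by (PT).

The difference $\tilde r_t(C_{k+1})-\tilde r_t(C_k)$ is then at most $0$ at $t=t_k$ and at least $\varepsilon_{t_{k+1}}$ at $t=t_{k+1}$. By Lemma 3, it changes by only $O(1/\tau)=o(\varepsilon_{t_{k+1}})$. This is a contradiction for large $n$.

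Each bad episode begins with a bad round. Hence at most $B+1$ good episodes start in the window.

▸ **STEP 4: Summing the regret.** Since $\tau$ starts an episode, every step of the window lies in an episode and a round that start in the window. Each step costs at most $1$, so the bad rounds cost at most $3SB$.

In a good episode, full turns of the cycle have zero regret. Only the initial path and one incomplete turn remain, and they cost at most $S$ together. This is also true if the end of the window cuts the episode short.

By Step 3 and (A.7), almost surely, for all large $n$,
$$\mathrm{SReg}(\tau_n,\tau_n+T)\le 3SB+S(B+1)\le S+\frac{4S^2A\,(26S+16W)}{\Delta^2}. \tag{A.8}$$
The outer inequality is trivial when $\tau_n=\infty$.

Let $F_n$ be the event that the outer inequality in (A.8) fails. Then $\mathbf 1_{F_n}\to0$ almost surely, so $\mathbb P(F_n)\to0$. On $F_n$, the regret of the window is at most $T$. Using (A.4),
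$$\mathbb E\bigl[\mathrm{SReg}(\tau_n,\tau_n+T)\bigr]
\le S+\frac{4S^2A\,(26S+8SA)}{\Delta^2}+T\,\mathbb P(F_n)
\le\frac{137\,S^3A^2}{\Delta^2}+T\,\mathbb P(F_n).$$
Letting $n\to\infty$ with $T$ fixed proves Theorem 1. ∎

## B. Standard Inequalities

**Lemma 4** (Hoeffding, 1963)**.** *Let $R\in[0,1]$ be a random variable with mean $r$. Then $\mathbb E[e^{\lambda(R-r)}]\le e^{\lambda^2/8}$ for every real $\lambda$. For $v\ge0$, the average of $j$ independent copies of $R$ differs from $r$ by more than $v$ with probability at most $2e^{-2jv^2}$.*

**Lemma 5** (Ville, 1939)**.** *If $(L_t)_{t\ge1}$ is a nonnegative supermartingale with $L_1=1$, then $\mathbb P(\sup_tL_t>a)\le1/a$ for every $a>0$.*
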